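# Group Identification with Near-Optimal Guarantees for Every Object under Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Group identification, also called equivalence class determination, is the task of finding the group of an unknown object with few binary queries. Known efficient algorithms lose a factor that is logarithmic in the number of objects. Here, we give guarantees that depend instead on the VC dimension $d$ of the objects' response vectors. Suppose that some randomized policy, on every object $\theta$, errs with probability at most $1/3$ and asks at most $b(\theta)$ queries in expectation. We prove that a single deterministic tree identifies the group of every $\theta$, without error, using $O\big(d\,b(\theta)\log(2+b(\theta))\big)$ queries. For $d\ge4$ and large budgets this bound is best possible up to a constant factor. The tree can be found in expected polynomial time from the response matrix, the groups, $d$ and the budgets, without access to the policy. In particular, the least height $h$ of a tree can be approximated within a factor $O(d\log(2+h))$. For unequal query costs, scaled to be at least one, the bound for each object holds with the logarithm cubed.

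## 1 Introduction

A physician choosing a treatment, a first responder facing an unknown chemical, and an active learner whose labels are persistently noisy all need only partial knowledge of an unknown object [1, 2, 3]. These tasks are modeled by a set $\Theta=\{\theta_1,\dots,\theta_M\}$ of objects, divided into groups, and a set $Q$ of $N$ binary queries whose responses are known for every object. Queries are posed one at a time until the group of the unknown object is determined. A strategy is a decision tree, and it is judged by its height or by its expected depth under a prior $\Pi=(\pi_1,\dots,\pi_M)$.

Finding an optimal tree is NP-hard [4]. Golovin, Krause and Ray [2] and Bellala and Scott [5] gave greedy algorithms whose expected depth is within $O(\log(1/\pi_{\min}))$ of the optimum. (A gap in a theorem used by both analyses was found in [6], and a bound of the same order is proved in [7].) Cicalese, Laber and Saettler [8] obtained the ratio $O(\log M)$ for expected and worst-case cost at once. This order cannot be improved on general instances unless P = NP. For the case where each group is a single object, see [9, 10, 11, 12].

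These guarantees leave a basic question open. When balanced queries are available, the object itself can be identified with $O(\log M)$ queries, and the reason to ask only for the group is to use fewer. A bound of $\log M$ times the optimum never certifies such a saving. In active learning, the usual substitute for $\log M$ is the VC dimension $d$. It appears, for example, in the bounds of Dasgupta [13], although these grow with the accuracy required.

Two earlier results suggest what may be possible. If one object must be told apart from all the others, the problem is set cover. The $\epsilon$-net theorem [14] then turns $k$ random queries into $O(dk\log k)$ fixed ones, which underlies the approximation algorithms of [15, 16]. For adaptive strategies, Meyer auf der Heide [17] showed that a randomized linear decision tree on $\mathbb R^d$ with expected depth $k$ can be simulated by a deterministic one of height $O(dk^2)$. A direct use of $\epsilon$-nets fails here because the queries to be sampled depend on the responses to earlier samples. Against such feedback, random sampling can fail even in VC dimension one [18].

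In this paper, we show that the $\epsilon$-net bound $O(dk\log k)$ holds for arbitrary adaptive strategies with unit query costs. It holds for each object separately, and it can be attained efficiently without knowing the randomized strategy. The proof has two main ingredients. The first is a family of linear inequalities satisfied by every such strategy, which we use in the round-or-cut manner of Carr et al. [19]. The second is a rounding procedure that repairs failed samples, analyzed by adapting the resampling argument of Moser and Tardos [20].

### 1.1 Notation

A problem is given by $(\mathbf B,\mathbf y)$, where the $M\times N$ binary matrix $\mathbf B$ lists the responses $q(\theta)$ and $\mathbf y$ lists the group labels. We write
$$S(\theta,\theta')=\{q\in Q:q(\theta)\ne q(\theta')\}$$
for the set of queries that separate two objects. We assume that there are at least two groups, and that objects in different groups are separated by some query. The *VC dimension* is the largest size of a set of queries on which all response patterns occur. Throughout, $d$ is a given integer upper bound on it, with $1\le d\le N$.

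Query $q$ has a rational cost $c(q)\ge1$. Costs equal one unless stated otherwise. For a vector $W$ indexed by $Q$, we write $W(S)=\sum_{q\in S}W(q)$.

In a tree $T$, let $\Theta_a$ be the set of objects that reach node $a$, let $Q_a$ be the set of queries asked before $a$, and let $Q(T,\theta)$ be the set of queries on the path of $\theta$. No query is repeated on a path. The tree is *exact* if the objects at each leaf belong to one group. Its average cost is $c_{\rm avg}(T)=\sum_i\pi_i\,c(Q(T,\theta_i))$.

A *policy* is a distribution over trees whose leaves are labeled by groups. It is *reliable* if it labels each object correctly with probability at least $2/3$. Its *profile* is the vector with entries $\mathbb E_T[c(Q(T,\theta))]$, $\theta\in\Theta$. Every exact tree is a reliable policy.

## 2 Group Search by Resampling

A *plan* is a matrix $z\in[0,1]^{\Theta\times Q}$, and its profile is $b_z(\theta)=\sum_qc(q)z(\theta,q)$. The plan of a policy is $z(\theta,q)=\Pr(q\in Q(T,\theta))$. The algorithm guesses a plan and tries to turn it into a tree. If it fails, it obtains an inequality that improves the next guess.

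The inequalities are defined as follows. Take objects $\theta^0,\theta^1$ in different groups, a distribution $\nu$ on $\Theta$, and for each query a set $A_q\subseteq\Theta$ with $\nu(A_q)\ge1/2$. Let $\mu=\frac34\nu+\frac14\delta_{\theta^1}$, where $\delta_{\theta^1}$ is a point mass, and put
$$s_q=\mu\{\theta:q(\theta)\neq q(\theta^0)\},\qquad g(\theta,q)=s_q\,\nu(\theta)\,\mathbf 1\{\theta\in A_q\}.\tag{1}$$
We call $g$ a *cut*. We will show that the plan of every reliable policy has inner product at least $1/72$ with every cut. A cut *refutes* $z$ if $\langle g,z\rangle\le1/144$.

Along each branch of the tree, the algorithm accumulates weights $W$ on the queries. It raises the weight of queries that the plan assigns to many of the remaining objects. Let $\kappa=720$, and say that $\theta$ *wants* $q$ at weights $W$ if
$$W(q)+1/N\le\kappa z(\theta,q).$$
For a set $U$ that meets two groups, the deterministic procedure $\mathrm{Grow}(U,W)$ performs $N$ steps on a copy of $W$. At each step, the minimax theorem gives one of the following alternatives, which is found by linear programming.

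1. There is a distribution $\sigma$ on $Q$ such that each $\theta\in U$ wants a set of queries of $\sigma$-mass at least $1/2$. Discard the queries that no object in $U$ wants, and renormalize $\sigma$. Add to the weights the vector of total mass $1/N$ proportional to $\sigma(q)/c(q)$.
2. There is a distribution $\nu$ on $U$ such that each query is wanted by a set of $\nu$-mass at most $1/2$. Stop and return the cut (1), with $\theta^0,\theta^1\in U$ and $A_q=\{\theta\in U:\theta\text{ does not want }q\}$.

If no cut is returned, Grow returns the sum $p$ of the $N$ increments, which is a distribution on $Q$.

The tree is built from a single leaf in stages $k=2,4,8,\dots$, until it is exact. Stage $k$ uses the parameters
$$m=C_1dk^2,\qquad \beta=\lceil4d\ln(eC_1k^3)\rceil+4\le m,$$
where $C_1\ge100$ is an absolute integer constant fixed in Appendix A. The positions in a list $L$ of queries are called *slots*, and $n_L(\theta,\theta')$ is the number of slots whose query separates $\theta$ and $\theta'$. The procedure $\mathrm{List}(p)$ draws lists of $m$ independent queries from $p$ until one satisfies
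$$p(S(\theta,\theta'))\le\frac{n_{\mathrm{List}(p)}(\theta,\theta')}{m}+\frac1k\qquad\text{for all }\theta,\theta'.\tag{2}$$
This list is stored and reused if the same $p$ recurs in the stage.

Stage $k$ replaces each leaf that has more than one group by a subtree. The subtree is obtained by running Figure 1 on every possible sequence of responses, omitting queries whose response is already determined. All branches share one table of independent coins $\xi_{i,n}$, each showing heads with probability $\beta/m$. On any branch, the $n$th toss for slot $i$ reads $\xi_{i,n}$.

> **Stage $k$, below a leaf with object set $V$**
>
> **Initialize:** $W=0$, $L=$ empty list
>
> **while** $V$ has more than one group and fewer than $k$ growth rounds have been made
>
> - **if** $n_L(\theta,\theta')\ge m$ for some $\theta,\theta'\in V$ *(repair round)*
>   - Let $J$ be the first $m$ slots that separate $\theta$ and $\theta'$
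> - **else** *(growth round)*
>   - Choose $\theta^\circ\in V$ and set $U=\{\theta\in\Theta:n_L(\theta,\theta^\circ)<m\}$
>   - Set $p=\mathrm{Grow}(U,W)$ and $W\leftarrow W+p$
>   - Append $\mathrm{List}(p)$ to $L$, and let $J$ be the $m$ new slots
> - Toss a coin for each slot in $J$, and ask the queries whose slots show heads
> - Remove from $V$ the objects that disagree with the responses
>
> **end**

Figure 1: One stage of the algorithm for unit query costs.

An attempt at a stage is *rejected* as soon as some branch makes $k$ repair rounds or sees more than $5k\beta$ heads. The stage is then repeated with fresh lists and coins. If Grow ever returns a cut, the whole construction is abandoned and the plan is revised.

The user specifies the acceptable profiles by a polyhedron $\mathcal P\subseteq\mathbb R^\Theta$, given by rational inequalities. For example, $\mathcal P$ may impose a budget on each object, or on the average cost under several priors. Let $\mathcal Z$ be the set of plans with $b_z\in\mathcal P$. The algorithm keeps a matrix $G$, initially zero, and uses as its plan the Euclidean projection of $G$ onto $\mathcal Z$. On receiving a cut $g$, it adds $g/(144N)$ to $G$ and starts a new tree. It reports infeasibility if $\mathcal Z$ is empty or if it receives more than $144^2MN^2$ cuts.

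**Theorem 1.** *Let $(\mathbf B,\mathbf y)$ have unit query costs and VC dimension at most $d$, and let $\mathcal P$ be as above. The algorithm runs in expected polynomial time. It either reports, correctly, that no reliable policy has its profile in $\mathcal P$, or returns a nonnegative vector $b\in\mathcal P$ and an exact tree $\widehat T$ such that*
$$|Q(\widehat T,\theta)|\le C\,d\,b(\theta)\ln\big(2+b(\theta)\big)\qquad\text{for every }\theta\in\Theta,\tag{3}$$
*where $C$ is an absolute constant.*

*Proof.* In Appendix B. □

The returned tree is deterministic, and (3) holds for every outcome of the algorithm's coins.

**Corollary 1.** *Assume unit costs and VC dimension at most $d$. The following exact trees can be found in expected polynomial time.*

*(a) A tree of height $O(dR\log(2+R))$, where $R$ is the least number such that some reliable policy asks at most $R$ queries in expectation on every object. In particular, the least height $h$ of an exact tree is approximated within a factor $O(d\log(2+h))$.*

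*(b) Given a rational prior, a tree $\widehat T$ such that $c_{\rm avg}(\widehat T)\le O(d\log(2+h_T))\,c_{\rm avg}(T)$ for every exact tree $T$, where $h_T$ is the height of $T$.*

*Proof.* For (a), use $\mathcal P=\{b:\max_\theta b(\theta)\le r\}$ for $r=1,2,4,\dots$ until a tree is returned. A reliable policy separates two given objects from different groups with probability at least $1/3$, so $R\ge1/3$. The final value therefore satisfies $r\le\max\{1,2R\}\le3R$. Also, $R\le h$.

For (b), use $\mathcal P=\{b:\max_\theta b(\theta)\le r,\ \sum_i\pi_ib(\theta_i)\le r'\}$ for all integers $1\le r,r'\le N$, and keep the tree of least average cost. The choice $r=h_T$ and $r'=\lceil c_{\rm avg}(T)\rceil\le2c_{\rm avg}(T)$ gives the bound. □

By the minimax theorem, $R\le k$ whenever every prior admits a tree of height at most $k$ and average error at most $1/3$. Thus, even if the tree may be tailored to the prior and may err, the height needed for the hardest prior is smaller by a factor of at most $O(d\log(2+k))$.

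The ratios in Corollary 1 improve on $O(\log M)$ when $d\log(2+h)$ is of smaller order than $\log M$. For fixed $d$ and heights polylogarithmic in $M$, they are $O(\log\log M)$. In other regimes one can also run the algorithm of [8] and keep the better tree.

### 2.1 Unequal Query Costs

Plans, cuts and Grow were defined for general costs. The analysis of Figure 1, however, controls the number of repairs and not their cost. For unequal costs we replace the stages by a fixed schedule of $\epsilon$-nets over blocks of doubling length, following the logarithmic method of Bentley and Saxe [21].

**Theorem 2.** *For arbitrary rational costs $c(q)\ge1$, there is an algorithm for which Theorem 1 holds with (3) replaced by*
$$c(Q(\widehat T,\theta))\le C\,d\,b(\theta)\ln^3\big(2+b(\theta)\big)\qquad\text{for every }\theta\in\Theta.$$

*Proof.* In Appendix C. □

### 2.2 Tightness and Applications

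Both the factor $d$ and the logarithm in (3) are necessary.

**Proposition 1.** *For every $d\ge4$ and every sufficiently large integer $k$, there is a problem with two groups, unit costs and VC dimension at most $d$ in which $R\le2k$, while every exact tree has height at least $(d-3)k\ln k$.*

*Proof.* We use the $\epsilon$-net lower bound of Komlós, Pach and Woeginger [22]. For large $k$, it provides a finite set $Q$ and a family of subsets of VC dimension at most $d-1$, each of size at least $|Q|/k$, such that any set meeting them all has at least $(d-3)k\ln k$ elements.

Let the indicator vectors of these subsets form one group, and let the zero vector form the other. Adding one vector raises the VC dimension by at most one. The policy that asks $2k$ uniformly random queries and looks for a response of 1 errs with probability at most $e^{-2}<1/3$. In an exact tree, the path of the zero vector must meet every subset in the family. □

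Our first application is to persistent noise. In the model of [3], up to $r$ responses of the unknown object are flipped, and repeating a query does not help. Provided the Hamming balls of radius $r$ around the objects are disjoint, this is group identification with the balls as groups. The enlarged problem has VC dimension less than $10\max\{d,r\}$ (Appendix A). For unit costs, Corollary 1(a) therefore gives the ratio $O((d+r)\log(2+h))$, in place of $O(\log M+r\log N)$. The expected running time is polynomial for fixed $r$.

The second application improves the bound $O(nk^2)$ of [17] for linear decision trees.

**Corollary 2.** *Let $f$ be a function from a subset of $\mathbb R^n$ to a finite set. Suppose that a randomized decision tree, using a finite collection of tests $\langle a,x\rangle\ge t$, computes $f$ on every input with error at most $1/3$ and at most $k$ tests in expectation. Then $f$ is computed by a deterministic tree of height $O(nk\log(2+k))$ that uses tests from the same collection.*

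*Proof.* Take the response vectors of the inputs as objects. Inputs with the same response vector have the same output distribution, and hence the same value of $f$. This value defines the groups. Any $n+1$ halfspaces in $\mathbb R^n$ miss some response pattern, so the VC dimension is at most $n$. Apply Corollary 1(a). □

## 3 Conclusions

With unit costs and VC dimension $d$, a reliable randomized policy can be replaced by an exact deterministic tree, at a price of $O(d\log(2+b))$ for an object on which the policy spends $b$ queries. This price is optimal in order, and a tree that pays it can be computed from the problem and the budgets alone. The resulting guarantees do not depend on the number of objects or on the smallest prior probability.

We do not know whether the two additional logarithms are needed for unequal costs. Proposition 1 concerns the comparison with randomized policies, and does not show that the approximation ratios in Corollary 1 are computationally optimal. Our algorithms use the explicit matrix $\mathbf B$, and we have not optimized their constants or running times.

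## Appendix A. Short Review on VC Dimension and Sampling

By Sauer's lemma [23], a family of sets of VC dimension at most $d$ has at most $(es/d)^d$ distinct traces on any set of at most $s$ points, for $s\ge d$.

If two families have VC dimension at most $d$, their pairwise symmetric differences have at most $(10e)^{2d}<2^{10d}$ traces on $10d$ points. These differences therefore form a family of VC dimension less than $10d$. This applies to the sets $S(\theta,\theta')$. It also gives the bound for noisy objects in Section 2.2, since sets of size at most $r$ have VC dimension at most $r$.

**Theorem 3** ([24] for (i); [14, 25] for (ii)). *There is an absolute integer constant $C_0$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set, of VC dimension at most $d'$, where $d'\ge1$. Let $0<\epsilon\le1$, and draw $n$ points independently from a distribution $p$.*

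*(i) If $n\ge C_0d'/\epsilon^2$, then with probability at least $3/4$, the fraction of draws in $S$ is within $\epsilon$ of $p(S)$ for all $S\in\mathcal F$.*

*(ii) If $n\ge C_0(d'/\epsilon)\log_2(2/\epsilon)$, then with probability at least $3/4$, the draws meet all $S\in\mathcal F$ with $p(S)\ge\epsilon$.*

We set $C_1=\max\{100,10C_0\}$. By (i), each trial in $\mathrm{List}(p)$ succeeds with probability at least $3/4$.

## Appendix B. Proof of Theorem 1

By Lemma 3 below, each plan $z\in\mathcal Z$ leads in expected polynomial time either to the required tree, with $b=b_z$, or to a cut that refutes $z$. It remains to justify the report of infeasibility. We use the standard analysis of gradient ascent with lazy projections [26].

Let $\eta=1/(144N)$ and
$$\Psi(G)=\max_{z'\in\mathcal Z}\Big(\langle G,z'\rangle-\tfrac12\|z'\|_2^2\Big).$$
The maximizer is the current plan $z$. By strong concavity, the value at any $z'\in\mathcal Z$ is at most $\Psi(G)-\frac12\|z'-z\|_2^2$. Every cut satisfies $\|g\|_2^2\le\sum_q\sum_\theta\nu(\theta)^2\le N$. Hence, if $g$ refutes $z$,
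$$\Psi(G+\eta g)\le\Psi(G)+\eta\langle g,z\rangle+\tfrac12\eta^2\|g\|_2^2\le\Psi(G)+\frac\eta{96}.$$

Suppose that a reliable policy has its profile in $\mathcal P$, and let $z^*\in\mathcal Z$ be its plan. After $n$ cuts, Lemma 1 and $\Psi(0)\le0$ give
$$\frac{n\eta}{72}-\frac{MN}2\le\langle G,z^*\rangle-\tfrac12\|z^*\|_2^2\le\Psi(G)\le\frac{n\eta}{96}.$$
Thus $n\le144^2MN^2$, and the algorithm does not report infeasibility.

The distributions $\sigma$ and $\nu$ in Grow can be taken to be basic solutions of games with binary payoff matrices. Their bit lengths are then polynomially bounded, independently of $z$ and $W$. It follows that $W$ and $G$ always have polynomial bit length. Each projection is a convex quadratic program, which can be solved exactly in polynomial time [27]. This proves the theorem. □

**Lemma 1.** *If $z^*$ is the plan of a reliable policy and $g$ is a cut, then $\langle g,z^*\rangle\ge1/72$.*

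*Proof.* With probability at least $1/3$, the policy labels both $\theta^0$ and $\theta^1$ correctly, so they reach different leaves. Fix such a tree $T$.

The root has $\mu$-mass one, and the leaf of $\theta^0$ has $\mu$-mass at most $3/4$. Let $a$ be the first node on the path of $\theta^0$ with $\mu(\Theta_a)\le3/4$. Every object outside $\Theta_a$ disagrees with $\theta^0$ on some query in $Q_a$. Therefore
$$\sum_{q\in Q_a}s_q\ge\frac14.$$

Each $q\in Q_a$ is asked at a node $a'$ with $\mu(\Theta_{a'})>3/4$. By the definition of $\mu$, we have $\nu(\Theta_{a'})>2/3$, and so $\nu(\Theta_{a'}\cap A_q)\ge1/6$. Since $q\in Q(T,\theta)$ for every $\theta\in\Theta_{a'}$,
$$\sum_{\theta,q}g(\theta,q)\,\mathbf 1\{q\in Q(T,\theta)\}\ge\frac16\sum_{q\in Q_a}s_q\ge\frac1{24}.$$
The left side is nonnegative for all other trees. Taking the expectation over $T$ proves the lemma. □

To measure progress for an object $\theta$, define
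$$\Phi_\theta(W)=\sum_qc(q)\min\{W(q),\kappa z(\theta,q)\}.$$
Note that $\Phi_\theta(0)=0$ and $\Phi_\theta(W)\le\kappa b_z(\theta)$.

**Lemma 2.** *Let the costs $c(q)\ge1$ be arbitrary. Suppose that $U$ meets two groups, that $0\le W(q)\le\kappa$ for all $q$, and that $W(S(\theta,\theta'))\le3$ for all $\theta,\theta'\in U$. If $\mathrm{Grow}(U,W)$ returns a cut, the cut refutes $z$. If it returns $p$, then $W(q)+p(q)\le\kappa$ for all $q$, and*
$$\Phi_\theta(W+p)-\Phi_\theta(W)\ge\tfrac12\langle c,p\rangle\qquad\text{for every }\theta\in U.\tag{4}$$

*Proof.* Let $W'$ be the weights at the start of one of the $N$ steps. Less than one unit of mass has been added, so $W'(S(\theta,\theta'))\le4$ for all $\theta,\theta'\in U$.

Suppose that the step returns a cut. For $\theta\in A_q$ we have $\kappa z(\theta,q)<W'(q)+1/N$. Since $\mu$ is supported on $U$ and $\theta^0\in U$,
$$\kappa\langle g,z\rangle\le\sum_qs_q\Big(W'(q)+\frac1N\Big)\le\mathbb E_{\theta\sim\mu}\big[W'(S(\theta,\theta^0))\big]+1\le5.$$
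Hence $\langle g,z\rangle\le5/720=1/144$.

Otherwise, let $w$ be the increment. Each entry of $w$ is at most $1/N$, so $W'(q)+w(q)\le\kappa z(\theta,q)$ whenever $\theta$ wants $q$. Every query in the support of $w$ is wanted by some object, so all weights remain at most $\kappa$. Moreover, $c(q)w(q)$ is proportional to $\sigma(q)$. Thus, for each $\theta\in U$,
$$\Phi_\theta(W'+w)-\Phi_\theta(W')\ge\sum_{q\text{ wanted by }\theta}c(q)w(q)\ge\tfrac12\langle c,w\rangle.$$
Summing over the $N$ steps gives (4). □

We record a consequence. Suppose that $W$ is obtained from zero by $t$ calls that satisfy the hypotheses of Lemma 2, and that $\theta\in U$ in each call. Then $W$ has total mass $t$, and summing (4) gives
$$t\le\langle c,W\rangle\le2\kappa b_z(\theta).\tag{5}$$

**Lemma 3.** *Assume unit costs and VC dimension at most $d$. For any rational plan $z$, the stages end in expected polynomial time, either with a cut that refutes $z$ or with an exact tree satisfying (3) for $b=b_z$.*

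*Proof.* We first check the hypotheses of Lemma 2. In a growth round, all pairs in $V$ have $n_L<m$. Hence $V\subseteq U$, and $U$ meets two groups. For $\theta,\theta'\in U$, the triangle inequality gives $n_L(\theta,\theta')<2m$. Summing (2) over the fewer than $k$ earlier growth rounds gives
$$W(S(\theta,\theta'))\le\frac{n_L(\theta,\theta')}m+1\le3.$$
The bound $W(q)\le\kappa$ holds by induction. Thus every cut returned refutes $z$, and (5) applies to every object in $V$.

Next we show that an attempt at stage $k$ is rejected with probability less than $1/2$. Regard $\mathrm{List}(p)$ as drawn in advance for every rational $p$, and condition on these lists. The coins are independent of them.

Call the vector of an object's responses to the slots of $L$ its *pattern*. Since $L$ has at most $km$ slots, Sauer's lemma bounds the number of patterns by
$$\Gamma=(ekm/d)^d=(eC_1k^3)^d.$$
The *record* of a growth round is the pattern of $\theta^\circ$. The record of a repair round is the pair of patterns of $\theta$ and $\theta'$. The current pair $(W,L)$ and the record determine both $J$ and the next pair $(W,L)$, without reference to $V$ or to the coins. This is the reason for calling Grow on $U$ rather than on $V$.

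A *history* is a sequence of at most $2k$ records, at most $k$ of them for growth rounds, for which these updates are defined when started from $W=0$ and the empty list. The set of histories depends neither on the coins nor on the starting leaf. Each record has at most $\Gamma+\Gamma^2\le2\Gamma^2$ possible values, so there are at most $2(2\Gamma^2)^{2k}$ histories. A history determines which entries of the coin table are read in each of its rounds. For a fixed history, consider two events.

- *More than $5k\beta$ of the entries read show heads.* At most $2km$ distinct entries are read. If $X$ counts the heads among them, Markov's inequality for $e^X$ bounds the probability by
$$e^{-5k\beta}\Big(1+(e-1)\frac\beta m\Big)^{2km}\le e^{-k\beta}.$$
- *The history has at least $k$ repair rounds, and for each repair round and each slot in its set $J$, the entry last read for that slot before the round shows tails.* Such an entry exists because a slot is tossed when it is created. These entries are distinct, because every repair tosses its slots again. There are at least $km$ of them, so the probability is at most $(1-\beta/m)^{km}\le e^{-k\beta}$.

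Suppose that a branch causes a rejection. Its records up to that round form a history. If the branch has seen more than $5k\beta$ heads, the first event occurs. If it has made $k$ repairs, the second event occurs. Indeed, in a repair round the two objects $\theta,\theta'\in V$ disagree on every slot of $J$. None of those slots can have shown heads earlier, since all objects in $V$ would then agree on its query.

By the union bound and $\beta\ge4\ln\Gamma+4$, the probability of rejection is at most
$$2(2\Gamma^2)^{2k}\cdot2e^{-k\beta}=4\big(4\Gamma^4e^{-\beta}\big)^k\le4(4e^{-4})^k<\frac12.$$

We now bound the depth of an object $\theta$ in the final tree. The first stage begins with a growth round, so $1\le2\kappa b_z(\theta)$ by (5). If the path of $\theta$ enters stage $2k$ after stage $k$, it made $k$ growth rounds in stage $k$, and (5) gives $k\le2\kappa b_z(\theta)$. Hence every stage entered by $\theta$ has index at most $4\kappa b_z(\theta)$. An accepted stage $k$ adds at most $5k\beta=O(dk\ln k)$ queries to each path. Summing over the powers of two up to $4\kappa b_z(\theta)$ gives (3).

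Finally, $b_z(\theta)\le N$, so every stage that is entered has $k\le4\kappa N$. In each round of an attempt there are at most $M$ nonempty branches. There are at most $2k$ rounds, each taking expected polynomial time, and each stage needs at most two attempts in expectation. The construction therefore ends in expected polynomial time. If it ends without a cut, every leaf contains a single group. □

## Appendix C. Proof of Theorem 2

Lemmas 1 and 2 and the revision of plans apply to arbitrary costs. We only need to replace Lemma 3.

Start with $V=\Theta$ and $W=0$. While $V$ has more than one group, perform the following round, for $t=1,2,\dots$. Compute $p_t=\mathrm{Grow}(V,W)$, stopping if a cut is returned, and add $p_t$ to $W$. Let $2^j$ be the largest power of two dividing $t$, and put
$$u_t=p_{t-2^j+1}+\dots+p_t,\qquad\lambda_t=\lfloor\log_2t\rfloor+1.$$
Find a set $E_t$ of queries that meets every $S(\theta,\theta')$ with $u_t(S(\theta,\theta'))\ge1/\lambda_t$ and satisfies
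$$c(E_t)\le8C_1d\lambda_t^2\langle c,u_t\rangle.\tag{6}$$
Ask these queries and update $V$.

To find $E_t$, draw $2C_1d\,2^j\lambda_t^2$ queries independently from the distribution $u_t/2^j$. Apply Theorem 3(ii) with $\epsilon=1/(2^j\lambda_t)$, noting that $\log_2(2/\epsilon)\le2\lambda_t$. The sample meets the required sets with probability at least $3/4$. By Markov's inequality, it satisfies (6) with probability at least $3/4$. Both conditions can be checked, so at most two trials are needed in expectation.

We verify the hypotheses of Lemma 2. After round $t$, the binary expansion of $t$ gives
$$W=u_{t_1}+\dots+u_{t_r},\qquad r\le\lambda_t,$$
where $t_i$ is obtained from $t$ by keeping its $i$ most significant ones. All the $t_i$ have the same binary length as $t$, so $\lambda_{t_i}=\lambda_t$. Two objects $\theta,\theta'\in V$ agree on every $E_{t_i}$. Hence $u_{t_i}(S(\theta,\theta'))<1/\lambda_t$ for each $i$, and $W(S(\theta,\theta'))<1$.

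Lemma 2 therefore applies in every round, and any cut returned refutes $z$. Since all weights remain at most $\kappa$, each branch has at most $\kappa N$ rounds. The construction thus takes expected polynomial time.

Suppose that the path of $\theta$ has $\tau$ rounds. Each $p_i$ occurs in at most one block $u_t$ of each length, and hence in at most $\lambda_\tau$ blocks. By (6) and (5),
$$c(Q(\widehat T,\theta))\le8C_1d\lambda_\tau^2\sum_{t\le\tau}\langle c,u_t\rangle\le8C_1d\lambda_\tau^3\langle c,W\rangle\le16\kappa C_1\,d\,\lambda_\tau^3\,b_z(\theta).$$
Also by (5), $\tau\le2\kappa b_z(\theta)$, so $\lambda_\tau=O(\ln(2+b_z(\theta)))$. This proves the theorem. □
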